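# Spherical Convolutional Neural Networks: Sharp Stability without Filter Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Gama and Ribeiro showed that spherical convolutional neural networks (Spherical CNNs) with Lipschitz filters are Lipschitz stable to perturbations close to rotations. This paper determines how much of that hypothesis is needed. We compute the modulus of stability of every filter up to absolute constants, and then show that a network can be more stable than its filters. If the filters have $\alpha\in[0,1/2]$ derivatives in $L^2$ and the nonlinearity has a $\beta$-Hölder derivative, a perturbation of size $\epsilon$ changes the output by $O(\epsilon^{\alpha+1/2})$ after one layer and by $O(\epsilon^{\min\{1,(1+\beta)(\alpha+1/2)\}})$ after two or more. Both exponents are optimal. ReLU networks therefore need half a derivative for Lipschitz stability, while multilayer networks with a smooth nonlinearity need none. For the latter we also find the exact integrability requirement: an $L^p$ bound on the filters guarantees Lipschitz stability for no $p$ at depth one, precisely for $p\ge3/2$ at depth two, and precisely for $p>4/3$ at every greater depth.

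**Keywords:** Spherical CNNs, rough filters, smooth nonlinearities, deformation stability, lower bounds

## 1. Introduction

Panoramic images, range scans and descriptions of 3D shapes are naturally functions on the sphere. Spherical CNNs process them by alternating spherical convolutions with pointwise nonlinearities [1, 2]. Both operations commute with rotations. Since observed signals are seldom exact rotations of each other, one also wants the output to change little under perturbations that are only close to rotations.

Gao, Gama and Ribeiro [3] gave such a guarantee. They consider $L$ layers of width $F$, nonlinearities with Lipschitz constant $C_\sigma$, and filters whose values and Lipschitz constants are at most $C_h$. For a diffeomorphism $\tau$ within $\epsilon$ of a rotation, their main theorem reads
$$\|\Phi(x)-\Phi(x_\tau)\|_{\mathrm{SO}(3)}\le 8C_h^LC_\sigma^LF^{L-1}\epsilon\|x\|+O(\epsilon^2).\tag{1}$$
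Their proof shows that the first filter is stable and carries the error through the remaining layers.

Other stability theorems also assume regularity, either of the filters or of the signal. The Euclidean results of Mallat [4] and of Bietti and Mairal [5] use smooth wavelets or pooling. Wiatowski and Bölcskei [6] allow general filters but band-limit the input. Scattering networks on manifolds [7] and on the sphere [8] have been treated for band-limited inputs or finitely many smooth wavelets. Wang, Ruiz and Ribeiro [9] constrain the variation of the frequency response. Sharp thresholds are known in Euclidean scattering for the regularity of the deformation [10] and of the input [11]. Filter smoothness has been linked to stability experimentally [12], and the roughness of the ReLU leads to a square-root bound for neural tangent kernels [13].

In this paper we find the sharp thresholds for the *filters* of a Spherical CNN, with arbitrary finite-energy inputs. They depend on the depth and on the nonlinearity, an effect that to our knowledge has not been identified before. The contributions are the following.

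(i) *Stability of filters (Section 3).* We determine the worst-case output change of each filter, modulo rotations, up to absolute constants [Thm. 1]. The perturbation may be discontinuous. We recover (1) with $3+\sqrt3$ in place of $8$ [Cor. 1].

(ii) *Stability of networks (Section 4).* A smooth nonlinearity followed by a second layer doubles the stability exponent, up to the value one [Thm. 2]. This removes the smoothness hypothesis on the filters altogether. Even square integrability can be dropped [Thm. 3].

(iii) *Optimality (Section 5).* Explicit examples show that none of these exponents or thresholds can be improved [Thm. 4].

The table lists exactly which bounds on the filters guarantee Lipschitz stability. By comparison, (1) asks for one bounded derivative in every column.

| Filter norm | $L=1$, or ReLU at any depth | $L=2$, smooth $\sigma$ | $L\ge3$, smooth $\sigma$ |
|---|---|---|---|
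| Sobolev, order $\alpha\ge0$ | $\alpha\ge1/2$ | every $\alpha$ | every $\alpha$ |
| $L^p$, $1\le p\le\infty$ | no $p$ | $p\ge3/2$ | $p>4/3$ |

Section 2 fixes notation, Section 6 concludes, and the appendices contain the proofs.

## 2. Spherical Convolutional Neural Networks

### 2.1. Spherical signals and rotations

Let $\mu$ be the normalized area measure on the unit sphere $\mathbb S_2$. We write $(\theta,\phi)$ for the polar and azimuth angles, $z=\cos\theta$, $\operatorname{arc}$ for geodesic distance, and $B(u,\rho)$ for a cap of radius $\rho$. A signal is a function $x\in L^2(\mu;\mathbb R^F)$, with norm $\|x\|$. Other Lebesgue norms are written $\|\cdot\|_p$. For matrices, $|\cdot|$ is the Frobenius norm and $|\cdot|_{\rm op}$ the operator norm.

Let $\Pi_n$ project onto the spherical harmonics of degree $n$, and put
$$d_n=2n+1,\qquad \Lambda=\sum_{n\ge0}d_n\Pi_n .$$
The Sobolev norm of order $\alpha$ is $\|\Lambda^\alpha x\|$. In particular, $\|\Lambda x\|^2=\|x\|^2+4\|\nabla x\|^2$.

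For a map $\tau:\mathbb S_2\to\mathbb S_2$ we write $x_\tau=x\circ\tau$. For $r\in\mathrm{SO}(3)$, the map $x\mapsto x_r$ is an isometry that commutes with each $\Pi_n$.

### 2.2. Spherical convolution

A filter, or filter bank, is an operator
$$Hx(u)=\int h(u\cdot v)\,x(v)\,d\mu(v),$$
where $h$ is matrix-valued and integrable. We identify $h$ with the function $h(z)$ on the sphere. The convolution used in [1, 3] takes this form once its kernel is averaged over parallels, and this averaging increases none of the norms considered here.

Let $P_n$ be the Legendre polynomials and $\hat h_n=\int hP_n\,d\mu$. The Funk–Hecke and Parseval formulas give
$$H\Pi_n=\hat h_n\Pi_n,\qquad \|\Lambda^\alpha h\|^2=\sum_n d_n^{2\alpha+1}|\hat h_n|^2.\tag{2}$$
Thus a square-integrable filter gains half a derivative. The operator norm is $\|H\|=\sup_n|\hat h_n|_{\rm op}\le\|h\|_1$.

### 2.3. Spherical convolutional neural network

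A Spherical CNN computes $x_\ell=\sigma_\ell(H_\ell x_{\ell-1})$ from $x_0=x$ and returns $\Phi(x)=x_L$. The widths are arbitrary. Each $\sigma_\ell$ acts entrywise, vanishes at zero and is $C_\sigma$-Lipschitz. The network is equivariant, that is, $\Phi(x_r)=\Phi(x)_r$. We write $\Gamma_k=\prod_{\ell=k}^L\|H_\ell\|$, with the empty product equal to one.

## 3. Stability of Spherical Convolutional Filters

We first say how signals and perturbations are measured, and then characterize the stability of one filter.

### 3.1. Dissimilarity modulo rotations

**Definition 1 (Rotation distance [3]).** For signals $x$ and $x'$, let $\|x-x'\|_{\mathrm{SO}(3)}=\inf_{r\in\mathrm{SO}(3)}\|x-x'_r\|$.

**Definition 2 (Perturbation).** Let $\delta,\eta\in(0,1/2]$. A Borel map $\tau:\mathbb S_2\to\mathbb S_2$ is a $(\delta,\eta)$-perturbation if

- some rotation $r$ satisfies $\operatorname{arc}(\tau(u),r(u))\le\delta$ for all $u$, and
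- the image of $\mu$ under $\tau$ has a density $J$ with $|J-1|\le\eta$.

For $0<\epsilon\le1/2$, we denote by $\mathcal T_\epsilon$ the set of $(\epsilon,\epsilon)$-perturbations.

Only displacement and area distortion are constrained. The map need not be injective or continuous.

**Remark 1 (Conventions in [3]).** The norm displayed in [3] omits the weight $\sin\theta$, but the proof there uses rotation invariance. We therefore use the invariant norm.

After a rotation is removed, [3] bounds the displacement, $|\partial_\theta\tau^\theta|$ and $|\partial_\phi\tau^\phi|$ by $\epsilon\le1/2$, where $\tau^\theta,\tau^\phi$ are the angular displacements. The area Jacobian is
$$\big[(1+\partial_\theta\tau^\theta)(1+\partial_\phi\tau^\phi)-\partial_\phi\tau^\theta\,\partial_\theta\tau^\phi\big]\frac{\sin(\theta+\tau^\theta)}{\sin\theta}.$$
The change of variables in [3] leaves out the cross term. Some control of it is necessary, because for $h\equiv1$ the largest output change over unit signals equals $\|J-1\|$. We read (1) as assuming that the cross term is $O(\epsilon^2)$.

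The image of each parallel sweeps an azimuth of at least $\pi$, so by continuity the poles are fixed. Hence $|\tau^\theta|\le\epsilon\min\{1,\theta,\pi-\theta\}$. These maps are therefore $(\epsilon,\,3\epsilon+O(\epsilon^2))$-perturbations.

### 3.2. Stability to perturbations

**Theorem 1 (Stability of filters).** For a filter $H$, let $\omega_H(\epsilon)=\sup_{n}\min\{1,d_n\epsilon\}\,|\hat h_n|_{\rm op}$. Then
$$\frac1{32}\,\omega_H(\epsilon)\le\sup_{\tau\in\mathcal T_\epsilon,\ \|x\|\le1}\|Hx-Hx_\tau\|_{\mathrm{SO}(3)}\le4\,\omega_H(\epsilon).$$
The lower bound already holds over smooth diffeomorphisms.

*Proof.* See Appendix A.

A filter is thus Lipschitz stable if and only if $|\hat h_n|=O(1/n)$. Passing this estimate through the later layers gives the following bound.

**Corollary 1 (Inherited stability).** For every Spherical CNN and every $\tau\in\mathcal T_\epsilon$,
$$\|\Phi(x)-\Phi(x_\tau)\|_{\mathrm{SO}(3)}\le4C_\sigma^L\Gamma_2\,\omega_{H_1}(\epsilon)\|x\|.$$
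For the networks in (1), with one input and one output feature, and for every $(\delta,\eta)$-perturbation,
$$\|\Phi(x)-\Phi(x_\tau)\|_{\mathrm{SO}(3)}\le C_h^LC_\sigma^LF^{L-1}\big(\eta+\sqrt3(1+\eta)\delta\big)\|x\|.$$

*Proof.* See Appendix A.

By Remark 1, the second bound implies (1) with the constant $3+\sqrt3$.

## 4. Stability of Spherical Convolutional Neural Networks

Theorem 1 shows that any argument based on inheritance must assume $|\hat h_{1,n}|=O(1/n)$ to obtain a Lipschitz bound. We now prove such bounds for networks that violate this condition.

### 4.1. Square-integrable filters

**Definition 3 (Smooth nonlinearity).** Let $0<\beta\le1$. A Lipschitz nonlinearity is $\beta$-smooth if it is differentiable and $|\sigma'(a)-\sigma'(b)|\le C'_\sigma|a-b|^\beta$ for all $a,b$. Every Lipschitz nonlinearity is called $0$-smooth.

The GELU, the SiLU, tanh and the shifted softplus are $1$-smooth.

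**Theorem 2 (Stability of Spherical CNNs).** Let $0\le\alpha\le1/2$, $s=\alpha+1/2$, $R=\|\Lambda^\alpha h_1\|\,\|x\|$ and $\tau\in\mathcal T_\epsilon$.

(a) For every $L\ge1$,
$$\|\Phi(x)-\Phi(x_\tau)\|_{\mathrm{SO}(3)}\le4C_\sigma^L\Gamma_2\,R\,\epsilon^{s}.$$

(b) Let $L\ge2$, let $\sigma_1$ be $\beta$-smooth with $\beta>0$, and put $\gamma=\min\{1,(1+\beta)s\}$. Then
$$\|\Phi(x)-\Phi(x_\tau)\|_{\mathrm{SO}(3)}\le7C_\sigma^{L-1}\Gamma_3\,\|h_2\|\,\big(C_\sigma+C'_\sigma R^\beta\big)\,R\,\epsilon^{\gamma}.$$

*Proof.* See Appendix B.

For $\alpha=0$ and $\beta=1$, part (b) is a Lipschitz bound that involves no derivative of any filter or of the input. It has no remainder term, and the widths enter only through the norms of the filter banks.

As an example, take one feature per layer, $C_\sigma=1$, $\|x\|\le1$, and filters bounded by one with Lipschitz constant $C_h\ge1$. The leading term of (1) is $8C_h^L\epsilon$. Part (a) gives $6\sqrt{C_h}\,\epsilon$, because $\|\Lambda^{1/2}h\|^2\le\|h\|\|\Lambda h\|\le\sqrt5\,C_h$. For tanh, part (b) gives $14\epsilon$ for all $C_h$ and all $L\ge2$.

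The reason lies in backpropagation. The second filter smooths the backpropagated signal by half a derivative. Multiplication by $\sigma_1'(H_1x)$ preserves this gain, since bounded functions with half a derivative form an algebra. The first filter then supplies the other half. For the ReLU the multiplier is an indicator function, and the first gain can be lost.

**Remark 2 (Features on the rotation group).** Theorem 2 also holds for the networks of [2], where $Hx(g)=\int h(g^{-1}u)x(u)\,du$ and hidden features live on $\mathrm{SO}(3)$. Let $\Pi_n$ be the isotypic projections. The operator $H\Pi_n$ has Hilbert–Schmidt norm $\|\Pi_nh\|$. By equivariance, its nonzero singular values have multiplicity at least $d_n$, so $\|H\Pi_n\|\le d_n^{-1/2}\|\Pi_nh\|$. This is the multiplicity argument of Sarnak and Xue [14]. Appendix B applies with this bound in place of (2).

### 4.2. Filters of infinite energy

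Square integrability is still more than is needed. How much less suffices depends on the depth.

**Theorem 3 (Stability with $L^p$ filters).** Let $\sigma_1$ be $1$-smooth. Suppose that $L_0=2$ and $p\ge3/2$, or that $L_0=3$ and $p>4/3$. If $L\ge L_0$ and $\tau\in\mathcal T_\epsilon$, then
$$\|\Phi(x)-\Phi(x_\tau)\|_{\mathrm{SO}(3)}\le C_p\,C_\sigma^{L-1}\Gamma_{L_0+1}\Big(\prod_{\ell=1}^{L_0}\|h_\ell\|_p\Big)\big(C_\sigma+C'_\sigma\|h_1\|_p\|x\|\big)\,\epsilon\|x\|,$$
where $C_p$ depends only on $p$.

*Proof.* See Appendix C.

For $p>4/3$ a filter still gains half a derivative, and with three layers the backpropagated signal is bounded. With two layers it may be unbounded. The proof then rests on a trilinear estimate whose endpoint is $p=3/2$.

## 5. Worst-Case Perturbations

We test the bounds on explicit examples. The main one is the twist
$$\tau_t(\theta,\phi)=(\theta,\ \phi+t\cos\theta),\tag{3}$$
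a smooth, area-preserving diffeomorphism in $\mathcal T_t$. Like the perturbations in the experiments of [3], it moves points along parallels.

Fix a $\beta$-smooth nonlinearity $\sigma$ such that, for some $k_\sigma,c_\sigma>0$,
$$\sigma(a)\ge k_\sigma a+c_\sigma\min\{|a|^{1+\beta},1\}\qquad\text{for all }a\in\mathbb R.\tag{4}$$
The ReLU qualifies with $\beta=0$. The GELU, the SiLU and the shifted softplus qualify with $\beta=1$. For any $\beta$ one may take $\sigma(a)=a+\int_0^{|a|}\min\{v^\beta,1\}\,dv$.

Given a normed space $X$ of filters, let $\mathcal S_L(X,\epsilon)$ be the supremum of $\|\Phi(x)-\Phi(x_\tau)\|_{\mathrm{SO}(3)}$. It is taken over $\|x\|\le1$, $\tau\in\mathcal T_\epsilon$, and single-feature networks of depth $L$ with nonlinearity $\sigma$ and filters in the unit ball of $X$.

**Theorem 4 (Optimality).** Let $\sigma$ be $\beta$-smooth and satisfy (4), and let $\epsilon\to0$.

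(a) If $X$ is the Sobolev space of order $\alpha\in[0,1/2]$, then
$$\mathcal S_1(X,\epsilon)\asymp\epsilon^{\alpha+1/2},\qquad \mathcal S_L(X,\epsilon)\asymp\epsilon^{\min\{1,(1+\beta)(\alpha+1/2)\}}\quad(L\ge2),$$
with constants depending on $\sigma$ and $L$. The lower bounds also hold for the Hölder space $C^\alpha$, with the supremum norm when $\alpha=0$.

(b) For $1\le p\le\infty$, we have $\mathcal S_L(L^p,\epsilon)=O(\epsilon)$ if and only if $\beta=1$ and either $L=2$, $p\ge3/2$, or $L\ge3$, $p>4/3$.

*Proof.* See Appendix D.

All the lower bounds use diffeomorphisms that are $O(\epsilon)$-close to the identity in each $C^k$ norm. The thresholds are therefore not caused by the generality of Definition 2.

Superlinear growth in $\|x\|$ is also unavoidable in Theorem 2(b) when $\alpha<1/2$. For the GELU, $\sigma(\lambda a)/\lambda$ converges uniformly to the ReLU as $\lambda\to\infty$. A bound linear in $\|x\|$ would pass to this limit and contradict part (a).

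## 6. Conclusions

A single spherical filter is Lipschitz stable exactly when its frequency response decays like $1/n$. In the worst case over each Sobolev class, ReLU networks do no better than their first filter. With a smooth nonlinearity, consecutive layers share the required smoothing, and integrability of the filters is enough. The critical exponent is $3/2$ at depth two, where it is attained, and $4/3$ at greater depths, where it is not.

## Appendix A. Proof of Theorem 1 and Corollary 1

In all upper bounds we assume that the rotation in Definition 2 is the identity. This loses nothing, since $x_\tau=(x_r)_{r^{-1}\circ\tau}$ and the network is equivariant. Constants in $\lesssim$ are absolute unless stated otherwise.

Let $A_\rho$ be the average over caps of radius $\rho$, with frequency response $a_n\in[-1,1]$. We have $1-P_n(z)\le n(n+1)(1-z)/2$, and the mean of $1-z$ over the polar cap is at most $\rho^2/4$. Hence
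$$1-a_n\le n(n+1)\rho^2/8,\qquad\text{so that } a_n\ge3/4\text{ when }n\rho\le1.\tag{5}$$

The next lemma is a single-scale version of the pointwise Sobolev inequalities of Bojarski and Hajłasz [15].

**Lemma 1.** For a $(\delta,\eta)$-perturbation,
$$|\langle g,x_\tau-x\rangle|\le\big(\eta\|g\|+3(1+\eta)\delta\|\nabla g\|\big)\|x\|.\tag{6}$$
For $\tau\in\mathcal T_\epsilon$ and $0\le\gamma\le1$,
$$|\langle g,x_\tau-x\rangle|\le4\|\min\{1,\epsilon\Lambda\}g\|\,\|x\|\le4\epsilon^\gamma\|\Lambda^\gamma g\|\,\|x\|.\tag{7}$$

*Proof.* By density we may take $g$ smooth. Jensen's inequality and (5) give
$$\|g-A_\delta g\|^2\le2\langle g,g-A_\delta g\rangle\le\delta^2\|\nabla g\|^2/4 .$$
Differentiating along rotations of unit angular speed shows that each directional derivative of $A_\delta g$ at $v$ has norm at most $A_\delta|\nabla g|(v)$. For $v\in B(u,\delta)$ this is at most $2\big(A_{2\delta}|\nabla g|^2(u)\big)^{1/2}$, because doubling the radius of a cap at most quadruples its area. Integrating along the arc from $u$ to $\tau(u)$ yields
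$$\|(A_\delta g)_\tau-A_\delta g\|\le2\delta\|\nabla g\|.$$
Since $\|f_\tau\|\le\sqrt{1+\eta}\,\|f\|$ for every $f$, the triangle inequality gives $\|g-g_\tau\|\le3\sqrt{1+\eta}\,\delta\|\nabla g\|$. Now (6) follows from
$$\langle g,x_\tau-x\rangle=\langle g-g_\tau,x_\tau\rangle+\langle(J-1)g,x\rangle .$$

For (7), write $g=g'+g''$, where $g'$ contains the degrees with $d_n\epsilon\le1$. Apply (6) to $g'$, and use $\|x_\tau-x\|\le\frac94\|x\|$ for $g''$. The result is
$$|\langle g,x_\tau-x\rangle|\le\big(\epsilon\|g'\|+\tfrac94\cdot2\epsilon\|\nabla g'\|+\tfrac94\|g''\|\big)\|x\|.$$
The Cauchy–Schwarz inequality finishes the proof, as $1+2(9/4)^2<16$. ∎

**Upper bounds.** Taking $g=H^*\zeta$ with $\|\zeta\|=1$ in (7) gives $\|H(x_\tau-x)\|\le4\omega_H(\epsilon)\|x\|$. The part of the network that follows $H_1$ is $C_\sigma^L\Gamma_2$-Lipschitz, which proves the first bound of Corollary 1.

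For the second, use (6) instead. We have $\|H_1\|\le\sqrt F\,C_h$. Moreover,
$$\sum_nd_n\,n(n+1)|\hat h_{1,n}|^2=\|\nabla h_1\|^2\le FC_h^2,$$
and $d_n\ge3$ for $n\ge1$, so $\|\nabla H_1^*\zeta\|\le\sqrt{F/3}\,C_h$. The middle banks have norm at most $FC_h$ and the last at most $\sqrt F\,C_h$. Multiplying these bounds gives the claim. If $L=1$, take $F=1$.

**Lower bound.** Let $n\ge1$ and $1\le m\le(n+1)/2$. Let $Y_m^c=g_m(\theta)\cos m\phi$ and $Y_m^s=g_m(\theta)\sin m\phi$ be the real normalized harmonics of degree $n$ and order $m$. Put $x^m=zY_m^s$. Then $\|x^m\|\le1$. The parity of $x^m$ under $u\mapsto-u$ is $(-1)^{n+1}$, so $\Pi_nx^m=0$. Under the twist (3),
$$x^m_{\tau_t}=z\cos(mtz)\,Y^s_m+z\sin(mtz)\,Y^c_m .$$
The three-term recurrence for spherical harmonics gives
$$\|zY_m^c\|^2\ge\|\Pi_{n+1}(zY_m^c)\|^2=\frac{(n+1)^2-m^2}{(2n+1)(2n+3)}\ge\frac3{16}.$$
If $mt\le1$, then $z\sin(mtz)\ge\frac56mtz^2$, and therefore
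$$\langle x^m_{\tau_t},Y_m^c\rangle\ge\tfrac5{32}\,mt.\tag{8}$$

Choose $m=\lceil n/2\rceil\ge d_n/5$ and $t=\min\{\epsilon,1/m\}$. Let $x=x^me$, where $e$ is a unit vector with $|\hat h_ne|=|\hat h_n|_{\rm op}$. Since $\Pi_nHx=0$ and $\Pi_n$ commutes with rotations,
$$\|Hx-Hx_{\tau_t}\|_{\mathrm{SO}(3)}\ge\|\Pi_nHx_{\tau_t}\|\ge\tfrac1{32}\min\{1,d_n\epsilon\}|\hat h_n|_{\rm op}.$$

For $n=0$, let $\tau$ be the inverse of the diffeomorphism $(z,\phi)\mapsto(z-\frac\epsilon2(1-z^2),\phi)$. Then $J=1+\epsilon z$. The path $z_\lambda=z-\lambda\frac\epsilon2(1-z^2)$, $0\le\lambda\le1$, satisfies $1-z_\lambda^2\ge(1-\epsilon)(1-z^2)$. Its length is thus at most $\epsilon/(2\sqrt{1-\epsilon})\le\epsilon$, so $\tau\in\mathcal T_\epsilon$. The unit signal $x=\sqrt3z$ has
$$\int x\,d\mu=0,\qquad\int x_\tau\,d\mu=\epsilon/\sqrt3,\tag{9}$$
and the same projection argument applies. ∎

## Appendix B. Proof of Theorem 2

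Part (a) follows from Corollary 1, because (2) gives $\omega_{H_1}(\epsilon)\le\epsilon^s\|\Lambda^\alpha h_1\|$. We prove part (b).

**Measuring smoothness.** Write $\partial_rf=f_r-f$. This operation commutes with filters and with $\Lambda$. Let $\pi_t$ be the heat kernel probability measure on $\mathrm{SO}(3)$, with time normalized so that
$$\int f_r\,d\pi_t(r)=\sum_ne^{-t^2(d_n^2-1)}\Pi_nf .$$
Define
$$D_t(f)^2=\int\|\partial_rf\|^2\,d\pi_t(r)=2\sum_n\big(1-e^{-t^2(d_n^2-1)}\big)\|\Pi_nf\|^2.\tag{10}$$
For $0<s\le1$ and $v\ge0$ we have $1-e^{-v}\le v^s$. Also $2(1-e^{-8/9})>1$. Hence
$$D_t(f)\le\sqrt2\,t^s\|\Lambda^sf\|,\qquad\|\Pi_nf\|\le D_{1/d_n}(f)\quad(n\ge1).\tag{11}$$

**Backpropagation.** For $0\le\lambda\le1$, put $x^\lambda=(1-\lambda)x+\lambda x_\tau$ and $y^\lambda=H_1x^\lambda$. Note that $\|x^\lambda\|\le\sqrt{3/2}\,\|x\|$. Let $a(u)$ be the diagonal matrix with entries $\int_0^1\sigma_1'(y^\lambda(u))\,d\lambda$. Then $|a|_{\rm op}\le C_\sigma$, and for every $w\in L^2$,
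$$\big\langle w,\ \sigma_1(H_1x_\tau)-\sigma_1(H_1x)\big\rangle=\big\langle H_1^*(aw),\ x_\tau-x\big\rangle.\tag{12}$$
From $\partial_r(aw)=a_r\,\partial_rw+(\partial_ra)w$ we obtain the pointwise bound
$$|\partial_r(aw)|\le C_\sigma|\partial_rw|+C'_\sigma|w|\int_0^1|\partial_ry^\lambda|^\beta\,d\lambda.\tag{13}$$

**The estimate.** Take $w=H_2^*\zeta$ with $\|\zeta\|=1$. By Cauchy–Schwarz and (2), both $\|w\|_\infty$ and $\|\Lambda^{1/2}w\|$ are at most $\|h_2\|$. By (2) and (11), $D_t(y^\lambda)\le\sqrt3\,Rt^s$.

Take the $L^2(\pi_t\otimes\mu)$ norm of (13), and use the inequalities of Minkowski and Jensen. Since $\gamma-s\le\min\{1/2,\beta s\}$, for $t\le1$ we get
$$D_t(aw)\le\|h_2\|\big(\sqrt2\,C_\sigma t^{1/2}+C'_\sigma(\sqrt3\,Rt^s)^\beta\big)\le Kt^{\gamma-s},$$
where $K=\sqrt3\,\|h_2\|(C_\sigma+C'_\sigma R^\beta)$. By (11), $\|\Pi_n(aw)\|\le Kd_n^{s-\gamma}$ for $n\ge1$. The same holds for $n=0$, since $\|aw\|\le K$. Consequently,
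$$\|\Lambda^\gamma H_1^*(aw)\|^2\le K^2\sum_nd_n^{2s}|\hat h_{1,n}|^2=K^2\|\Lambda^\alpha h_1\|^2 .$$
Combining (7) and (12), and taking the supremum over $\zeta$, gives
$$\big\|H_2\big(\sigma_1(H_1x_\tau)-\sigma_1(H_1x)\big)\big\|\le4KR\,\epsilon^\gamma .$$
The rest of the network is $C_\sigma^{L-1}\Gamma_3$-Lipschitz, and $4\sqrt3<7$. ∎

## Appendix C. Proof of Theorem 3

We use two known estimates. The first is Bernstein's inequality [16, Thm. 7.3.3],
$$|P_n(\cos\theta)|\lesssim(d_n\sin\theta)^{-1/2}.\tag{14}$$
Since $(\sin\theta)^{-1/2}\in L^q(\mu)$ for $q<4$, Hölder's inequality gives
$$\sup_nd_n^{1/2}|\hat h_n|\le C_p\|h\|_p\qquad(p>4/3).\tag{15}$$
The second says that every spherical harmonic $Y$ of degree $n$ satisfies
$$\int_{B(u,\rho)}|Y|^2\,d\mu\lesssim\rho\,\|Y\|^2\qquad(u\in\mathbb S_2,\ \rho>0).\tag{16}$$
For $\rho^2n(n+1)\ge1$ this is [17, Eq. (4.1)]. Otherwise it follows from $|Y|^2\le d_n\|Y\|^2$.

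**Lemma 2.** Let $a$ be as in Appendix B, with $\beta=1$, and let $M=\sup_nd_n^{1/2}|\hat h_{1,n}|$. Suppose that
$$\int|w|\,|H_1\xi|^2\,d\mu\le W\|\Lambda^{-1/2}\xi\|^2\qquad\text{for all }\xi\in L^2.\tag{17}$$
Then $\|\Lambda H_1^*(aw)\|\lesssim C_\sigma M\|\Lambda^{1/2}w\|+C'_\sigma W\|x\|$.

*Proof.* Let $Q=(\Lambda^2-1)^{1/2}$ and $\kappa=(2\sqrt\pi)^{-1}\int_0^\infty\pi_t\,t^{-2}dt$. By (10) and the identity $\int_0^\infty(1-e^{-vt^2})t^{-2}dt=\sqrt{\pi v}$,
$$\int\|\partial_rf\|^2\,d\kappa(r)=\|Q^{1/2}f\|^2\le\|\Lambda^{1/2}f\|^2.\tag{18}$$
Applying (17) to $\partial_r\xi$, and then (18) to $\Lambda^{-1/2}\xi$, gives
$$\iint|w|\,|\partial_rH_1\xi|^2\,d\mu\,d\kappa\le W\|\xi\|^2.\tag{19}$$

Now let $\xi$ be a finite sum of harmonics. Polarizing (10) and integrating in $t$ yields
$$|\langle H_1^*(aw),Q\xi\rangle|=|\langle aw,QH_1\xi\rangle|\le\iint|\partial_r(aw)|\,|\partial_rH_1\xi|\,d\mu\,d\kappa .$$
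Insert (13) and apply Cauchy–Schwarz to each term. By (18), the first term is at most $C_\sigma M\|\Lambda^{1/2}w\|\|\xi\|$. By (19) for $x^\lambda$ and for $\xi$, the second is at most $C'_\sigma W\sqrt{3/2}\,\|x\|\|\xi\|$. This bounds $\|QH_1^*(aw)\|$. To conclude, use $\|\Lambda f\|\le\|f\|+\|Qf\|$ and $\|H_1^*(aw)\|\le C_\sigma M\|w\|$. ∎

**Lemma 3.** Let $H$ be a filter with kernel $h$, and let $G$ be a scalar filter with kernel $g\ge0$. For all $\xi\in L^2$,
$$\big\|G(|H\xi|^2)\big\|\lesssim\|g\|_{3/2}\,\|h\|_{3/2}^2\,\|\Lambda^{-1/2}\xi\|^2 .$$

*Proof.* Normalize the three norms on the right to one.

*Step 1: decomposition by height.* Let $\lambda_j$ be the least $\lambda\ge0$ with $\mu(|h|>\lambda)\le4^{-j}$. For $j\ge0$, put
$$h^j=h\,\mathbf 1_{\{\lambda_j<|h|\le\lambda_{j+1}\}},\qquad c_j=4^{-2j/3}\lambda_{j+1}.$$
Then $h=\sum_jh^j$. Comparison with the decreasing rearrangement of $|h|$ gives $\sum_jc_j^{3/2}\lesssim1$. Every set $E$ satisfies $\int_E(\sin\theta)^{-1/2}d\mu\lesssim\mu(E)^{3/4}$. Together with (14), this gives
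$$\|h^j\|\le c_j2^{j/3},\qquad\sup_nd_n^{1/2}|\hat h^j_n|\lesssim c_j2^{-j/6}.\tag{20}$$
Decompose $g=\sum_ig^i$ in the same way, with coefficients $e_i$.

*Step 2: concentration of the output.* Fix $j$. Put $\nu=|H^j\xi|^2$ and $m=c_j^22^{-j/3}$. By (20), $\|\nu\|_1\lesssim m$. By (16), Cauchy–Schwarz and (2),
$$\|H^j\xi\|_{L^2(B(u,\rho))}\lesssim\rho^{1/2}\sum_n|\hat h_n^j|\,\|\Pi_n\xi\|\le\rho^{1/2}\|h^j\|.$$
Hence
$$\int_{B(u,\rho)}\nu\,d\mu\lesssim m\min\{1,2^j\rho\}.\tag{21}$$

*Step 3: the spectrum of $\nu$.* Set
$$q_n=d_n^{-1}\|\Pi_n\nu\|^2=\iint P_n(u\cdot v)\,\nu(u)\nu(v)\,d\mu(u)\,d\mu(v).$$
We first argue as in Mattila's bound for spherical averages [18]. By (21), for every $u$,
$$\int\operatorname{arc}(u,v)^{-1/2}\nu(v)\,d\mu(v)\lesssim m\int_0^\infty\rho^{-3/2}\min\{1,2^j\rho\}\,d\rho\lesssim m2^{j/2}.$$
Using this at $u$ and at $-u$, together with (14), we obtain
$$q_n\lesssim m^2(2^j/d_n)^{1/2}.\tag{22}$$
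Next, for $N=1,2,4,\dots$, estimates (5) and (21) give
$$\sum_{N/2<d_n\le N}q_n\lesssim\frac{\|A_{1/N}\nu\|^2}N\le\frac{\|A_{1/N}\nu\|_\infty\|\nu\|_1}N\lesssim m^2\min\{N,2^j\}.\tag{23}$$

*Step 4: one pair of pieces.* If $i\le j$, Young's inequality gives
$$\|G^i\nu\|\le\|g^i\|\,\|\nu\|_1\lesssim e_ic_j^22^{-(j-i)/3}.$$
If $i>j$, split the sum $\|G^i\nu\|^2=\sum_nd_n|\hat g_n^i|^2q_n$ at $d_n=2^{2i-j}$. For the lower degrees, use (23) and the second bound in (20) for $g^i$. For the higher degrees, use (22) and the first bound. This gives
$$\|G^i\nu\|^2\lesssim e_i^22^{-i/3}m^22^j(1+i-j)+e_i^22^{2i/3}m^22^{j-i}\lesssim e_i^2c_j^4(1+i-j)\,2^{-(i-j)/3}.$$
In both cases, $\|G^i(|H^j\xi|^2)\|\lesssim e_ic_j^22^{-|i-j|/7}$.

*Step 5: summation.* Since $g^i\ge0$, Minkowski's inequality gives $(G^i|H\xi|^2)^{1/2}\le\sum_j(G^i|H^j\xi|^2)^{1/2}$ pointwise. Take $L^4$ norms, square, and sum over $i$:
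$$\|G(|H\xi|^2)\|\lesssim\sum_ie_i\Big(\sum_jc_j2^{-|i-j|/14}\Big)^2\lesssim\|e\|_{\ell^3}\|c\|_{\ell^3}^2\lesssim1 .$$
The last two steps use the inequalities of Hölder and Young for sequences, and $\ell^{3/2}\subset\ell^3$. ∎

**Proof of Theorem 3.** Let $\|\zeta\|=1$. By (15), $M\le C_p\|h_1\|_p$.

If $L_0=2$, take $w=H_2^*\zeta$. Then $\|\Lambda^{1/2}w\|\le C_p\|h_2\|_p$. Also $|w|\le G|\zeta|$, where $g=|h_2|$. Since $G$ is symmetric, Lemma 3 gives (17) with $W\lesssim\|h_2\|_p\|h_1\|_p^2$.

If $L_0=3$, let $a'$ be the diagonal matrix of difference quotients of $\sigma_2$ between its inputs for $x$ and for $x_\tau$, with zero entries where these agree. Then $|a'|_{\rm op}\le C_\sigma$. Take $w=H_2^*(a'H_3^*\zeta)$. By Young's inequality, an $L^{4/3}$ kernel maps $L^2$ to $L^4$ and $L^4$ to $L^\infty$. With (15), this gives
$$\|w\|_\infty+\|\Lambda^{1/2}w\|\le C_pC_\sigma\|h_2\|_p\|h_3\|_p .$$
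Then (17) holds with $W=M^2\|w\|_\infty$.

In either case, the left side of (12) is the inner product of $\zeta$ with the change in the output of $H_{L_0}$. Bound it by (7) with $\gamma=1$ and Lemma 2, and take the supremum over $\zeta$. The rest of the network is $C_\sigma^{L-L_0+1}\Gamma_{L_0+1}$-Lipschitz, which gives the stated bound. ∎

## Appendix D. Proof of Theorem 4

The upper bounds follow from Theorems 2 and 3, since each norm in the statement dominates $\|H_\ell\|$. For the lower bounds, we use an odd signal that an even filter annihilates until it is twisted. Constants may now depend on $\sigma$ and $L$.

**Lemma 4.** Let $n$ be a positive multiple of $4$, and let $\tau=\tau_{1/n}$. Let $h$ be an even scalar filter with $\hat h_n\ge b>0$ and $|\hat h_k|\le Kb$ for all $k>n/4$. Then there is an odd signal $x$, with $\|x\|\le1$ and $Hx=0$, such that $y=Hx_\tau$ has mean zero and
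$$\mu\big(|y|\ge b/128\big)\ge(128K)^{-4}.$$

*Proof.* Use the notation of Appendix A. For signs $s_m=\pm1$, put
$$x=\frac2{\sqrt n}\sum_{n/4<m\le n/2}s_mx^m,\qquad Y=\frac2{\sqrt n}\sum_{n/4<m\le n/2}s_mY_m^c .$$
The addition theorem gives $\sum_m(Y_m^c)^2\le d_n$. For independent uniform signs we therefore have $\mathbb E\|Y\|_4^4\le3(4d_n/n)^2\le243$. Fix signs with $\|Y\|_4\le4$.

Different azimuthal orders are orthogonal, and the twist preserves each order. Thus $\|x\|\le1$, and (8) gives $\langle x_\tau,Y\rangle\ge5/128$. Since $x$ is odd and $h$ is even, $Hx=0$. The signal $x_\tau$ contains only degrees above $n/4$, so $y$ has mean zero and $\|y\|\le Kb$. With $E=\{|y|\ge b/128\}$, Hölder's inequality gives
$$\frac{5b}{128}\le\langle y,Y\rangle\le\frac b{128}+4Kb\,\mu(E)^{1/4}.\qquad∎$$

**The filters.** Let $q(z)\ge0$ be bounded, even and nonzero, and put $I(q)=\int q\,(\sin\theta)^{-1/2}d\mu$. Laplace's formula [16, Thm. 8.21.2] states that
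$$P_n(\cos\theta)=\Big(\frac2{\pi n\sin\theta}\Big)^{1/2}\cos\big((n+\tfrac12)\theta-\tfrac\pi4\big)+O(n^{-3/2}),$$
uniformly on compact subsets of $(0,\pi)$. Averaging the oscillating factor, and using (14) near the poles, gives
$$\sqrt n\int q|P_n|\,d\mu\longrightarrow(2/\pi)^{3/2}I(q).$$
For $h=q\operatorname{sgn}P_n$, (14) also gives $|\hat h_k|\lesssim I(q)d_k^{-1/2}$. Hence, for $n\ge n_0(q)$, this filter satisfies the hypotheses of Lemma 4 with
$$b\asymp I(q)\,n^{-1/2}\quad\text{and an absolute constant }K.\tag{24}$$

From now on, $n$ is the least multiple of $4$ with $1/n\le\epsilon$. Suppose that $h_1$ satisfies the hypotheses of Lemma 4 with an absolute $K$, and that all later filters equal the constant $1$. Then $\Phi(x)=0$.

If $L=1$, we may assume that $y\ge b/128$ on at least half of $E$, replacing $x$ by $-x$ if necessary. If $L\ge2$, then (4) and $\int y\,d\mu=0$ show that $\Phi(x_\tau)$ is a constant of size at least $k_\sigma^{L-1}c_\sigma\int\min\{|y|^{1+\beta},1\}\,d\mu$. For $b\le1$ we conclude that
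$$\|\Phi(x)-\Phi(x_\tau)\|_{\mathrm{SO}(3)}\gtrsim\begin{cases}b,&L=1,\\ b^{1+\beta},&L\ge2.\end{cases}\tag{25}$$

**Part (a).** Take $h_1=c\,n^{-\alpha}A_{1/n}(\operatorname{sgn}P_n)$. Its supremum norm is at most $cn^{-\alpha}$. Estimating the symmetric difference of two caps shows that its Lipschitz constant is $O(cn^{1-\alpha})$. By interpolation, a small absolute $c$ places $h_1$ in the unit balls of both $C^\alpha$ and the Sobolev space of order $\alpha$.

By (5) and (24), Lemma 4 applies with $b\asymp n^{-\alpha-1/2}$. Then (25) gives the lower bounds $\epsilon^{\alpha+1/2}$ for $L=1$ and $\epsilon^{(1+\beta)(\alpha+1/2)}$ for $L\ge2$. Finally, constant filters and the example (9) give the lower bound $k_\sigma^L\epsilon/\sqrt3$.

**Part (b), $L=1$ or $\beta<1$.** Part (a) with $\alpha=0$ provides filters bounded by one for which the exponent is smaller than one. These lie in the unit ball of every $L^p$. In the remaining cases $\beta=1$.

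**Part (b), $L\ge2$ and $p\le4/3$.** Since $(\sin\theta)^{-1/2}\notin L^4(\mu)$, duality shows that $I(q)$ is unbounded over bounded even $q\ge0$ with $\|q\|_{4/3}\le1$. For each such $q$, (24) and (25) give
$$\liminf_{\epsilon\to0}\mathcal S_L(L^p,\epsilon)/\epsilon\gtrsim I(q)^2 .$$
The left side is therefore infinite.

**Part (b), $L=2$ and $p<3/2$.** Here we localize the signal. Fix a small $\rho>0$, and let $Z_\rho$ be the union of the two polar caps of radius $\rho$. Take
$$h_1=\mu(Z_\rho)^{-1/p}\,\mathbf 1_{Z_\rho}\operatorname{sgn}P_n,\qquad h_2=\mu(Z_{4\rho})^{-1/p}\,\mathbf 1_{Z_{4\rho}}.$$
Both have unit $L^p$ norm. By (24), Lemma 4 provides $x$ and $y$ with $b\asymp\rho^{3/2-2/p}n^{-1/2}$. Let $n$ be so large that $1/n\le\rho$ and $b\le\rho$. No constant below depends on $\rho$.

Let $\bar d(u,v)=\min\{\operatorname{arc}(u,v),\operatorname{arc}(u,-v)\}$. Choose a maximal $\rho$-separated set $\{u_i\}$ for $\bar d$. It has $O(\rho^{-2})$ points. Partition the sphere into antipodally symmetric cells $V_i\subset\{\bar d(\cdot,u_i)\le\rho\}$, and put
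$$x^{(i)}=x\mathbf 1_{V_i},\qquad y^{(i)}=H_1x^{(i)}_\tau .$$
Each $x^{(i)}$ is odd and $\tau$ preserves area, so $H_1x^{(i)}=0$ and $\int y^{(i)}d\mu=0$. The function $y^{(i)}$ is supported in $U_i=\{\bar d(\cdot,u_i)\le3\rho\}$, and these sets have bounded overlap.

Since $y=\sum_iy^{(i)}$, there is an absolute $c>0$ for which the sets $E_i=\{|y^{(i)}|\ge cb\}$ satisfy $\sum_i\mu(E_i)\gtrsim1$. On the other hand, $\sum_i(\|x^{(i)}\|^2+\rho^2)\lesssim1$. Hence some index $i$ has
$$\|x^{(i)}\|^2+\rho^2\lesssim\mu(E_i)\le\mu(U_i)\lesssim\rho^2 .$$

For a small absolute $c'$, the signal $x'=c'x^{(i)}/\rho$ has norm at most one, and $\Phi(x')=0$. The function $y'=H_1x'_\tau$ has mean zero, and $|y'|\gtrsim b/\rho$ on a set of measure $\gtrsim\rho^2$. By (4),
$$\int\sigma(y')\,d\mu\gtrsim b^2 .$$
If $\bar d(u,u_i)\le\rho$, then $h_2(u\cdot v)=\mu(Z_{4\rho})^{-1/p}$ for all $v\in U_i$, and $U_i$ contains the support of $\sigma(y')$. Thus $\Phi(x'_\tau)(u)\gtrsim\rho^{-2/p}b^2$ on a set of measure comparable to $\rho^2$. It follows that
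$$\|\Phi(x')-\Phi(x'_\tau)\|_{\mathrm{SO}(3)}\gtrsim\rho^{1-2/p}\,b^2\asymp\rho^{4-6/p}\,\epsilon .$$
Since $4-6/p<0$ and $\rho$ is arbitrarily small, $\mathcal S_2(L^p,\epsilon)/\epsilon\to\infty$. ∎
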